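# Learning Context-Free Languages with Finite Kernels and Contexts: Linearly Many Revisions Once the Kernel Is Witnessed

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark, Eyraud and Habrard (2010) proved that the context-free languages with the finite kernel property and the finite context property are identifiable in the limit from positive data and membership queries, with polynomial update time. Their theorem does not limit how often the hypothesis is revised. We give a learner for this class, again with polynomial update time, that has such a limit. Over a fixed alphabet, once the positive data contain the strings of a kernel $K$ and contexts that characterise them, the learner makes at most $O(\|K\|)$ further revisions, where $\|K\|$ is the total length of the kernel strings. The same bound holds for its further prediction errors on any sequence of positive and negative strings. It is independent of the amount of data, of the lengths of the examples and of the number of contexts needed. The proof reduces the problem to learning one monotone disjunction. The hypotheses use a new representation, which can be parsed in polynomial time of fixed, though large, degree. Under standard cryptographic assumptions, no efficient learner has a polynomial error bound counted from the first example.

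**Keywords:** grammatical inference, context-free languages, distributional learning, membership queries, mistake bounds

## 1. Introduction

A model of language learning should explain why the learner eventually finds the right language, and also why it does not go wrong too often on the way. Distributional learning has been successful with the first question. It describes a phrase by the contexts in which the phrase can occur, and these can be collected from sentences and checked by membership queries. The second question is harder. A large corpus contains the few substrings that matter together with a great many that do not, and any of the latter may suggest a generalisation that fails only much later.

Our starting point is the main theorem of Clark et al. (2010, Theorem 34). It concerns context-free languages with two properties. The *finite kernel property* provides finitely many strings that can stand for all phrases. The *finite context property* provides, for each string, finitely many contexts that determine what may replace it. These languages are identifiable in the limit from positive data and membership queries with polynomial update time. The authors note that this criterion is weak, since a learner can meet it by postponing its work (Pitt, 1989). In their Section 7.1 they ask for a bound on the number of examples that is polynomial in the size of the representation.

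Later work has mostly enlarged the class. Contexts alone suffice for identification in the limit (Clark, 2010b,c), and so do kernels alone (Yoshinaka, 2011). The method extends to conjunctive grammars (Yoshinaka, 2015), to nonterminals described by Boolean combinations and extended regular expressions over contexts (Kanazawa and Yoshinaka, 2021, 2023), and to graph languages (Shoudai et al., 2026). These results establish convergence and polynomial update time. Their proofs wait for the wrong candidates extracted from the sample to be discarded, so the number of revisions they allow grows with the sample. Stronger guarantees are known for congruential grammars when equivalence queries are available (Clark, 2010a), and under assumptions on the distribution of the examples (Shibata and Yoshinaka, 2016). For the class of Clark et al. (2010), we know of no published efficient learner whose errors, once the relevant strings and contexts have appeared, are bounded by a polynomial in the size of the target alone.

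We prove a linear bound. Say that a positive sample *witnesses* a kernel $K$ if it contains the strings of $K$ as substrings, together with contexts that characterise them. After the data first witness $K$, our learner makes

$$O\big(\min\{\|K\|,\ |K|\log (n+1)\}\big)$$

further revisions, where $n$ is the size of the data at that moment and the alphabet is fixed. The learner is told neither $K$ nor the moment. The bound also covers false acceptances and false rejections on an arbitrary sequence of strings, so a learner that merely postponed its work would not meet it.

The proof uses kernels and contexts together. Cutting a phrase out of a sentence leaves two fragments. A kernel string completes the outer fragment to a sentence, and a context completes the inner one. Any sentence can be cut again, whether or not the previous cut followed the target grammar. We show that the cuts can be chosen so that every string involved consists of at most nine pieces of the input and the stored data. Recognition then involves only polynomially many strings. All that remains to be learned is which strings belong to the kernel, and this is a disjunction.

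Several ingredients are borrowed. The inference step comes from substitutability (Clark and Eyraud, 2007) and from the fiducial sets of Clark et al. (2010). Splitting a parse tree while keeping the description of each part bounded goes back to Lewis et al. (1965) and Ruzzo (1980). Tracing a global error to a local one is in the spirit of Shapiro (1983). The disjunction is learned by Winnow (Littlestone, 1988), combined with weighted majority and weight sharing (Littlestone and Warmuth, 1994; Herbster and Warmuth, 1998). Our contribution is the reduction to a disjunction and the representation that makes it possible.

Section 3 defines this representation, which we call *patchwork grammars*. Section 4 gives the algorithm and proves the main result, Theorem 17. Section 5 derives bounds on the number of examples in three learning models. Section 6 extends the result to a larger class, and shows under cryptographic assumptions that the wait for a witness cannot be removed.

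## 2. Basic Definitions and Notations

We fix a finite alphabet $\Sigma$. Constants in $O(\cdot)$ may depend on it, and logarithms are to base 2. The empty string is $\lambda$, and $x^R$ is the reversal of $x$. Languages are subsets of $\Sigma^+$, and the members of the target language $L$ are called *sentences*. For a finite set $K$ of strings, $|K|$ is its cardinality and $\|K\|=\sum_{k\in K}|k|$.

A *context* is a pair $f=(l,r)$ of strings, and $f\odot u=lur$. This notation extends to sets. For a set $D$ of strings, $Sub(D)$ is the set of their nonempty substrings, and

$$Con(D)=\{(l,r) : lur\in D \text{ for some } u\in\Sigma^+\}.$$

The *distribution* of $u$ is $C(u)=\{f : f\odot u\in L\}$. We say that $f$ *accepts* $u$ if $f\in C(u)$.

The next two definitions follow Clark et al. (2010). We keep only the requirements that we use, so every language satisfying their versions satisfies ours.

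**Definition 1** *A set $F$ of contexts is* fiducial *on a string $k$ if, for every $v\in\Sigma^+$, $F\cap C(k)\subseteq C(v)$ implies $C(k)\subseteq C(v)$. A language has the* finite context property *(FCP) if every string has a finite fiducial set.*

A superset of a fiducial set is fiducial.

**Definition 2** *A context-free language has the* finite kernel property *(FKP) if it has a grammar in Chomsky normal form with the following property. Each nonterminal $N$ has a finite set $K(N)$ of strings derivable from $N$ such that, whenever $N\Rightarrow^* u$ with $u\in\Sigma^+$, some $k\in K(N)$ satisfies $C(k)\subseteq C(u)$.*

## 3. Patchwork Grammars

### 3.1 Preliminary Results about Kernels and Contexts

We first isolate what we need from the two properties. A *bracketing* of a string $x$ is an ordered tree whose leaves are the letters of $x$ and whose inner nodes have two children. Each node determines a factorisation $x=lur$, where $u$ is the part below the node.

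**Definition 3** *A finite set $K\subseteq Sub(L)$ is a* bracketing kernel *of $L$ if every sentence has a bracketing such that, for the factorisation $lur$ at each node, some $k\in K$ satisfies*

$$lkr\in L\qquad\text{and}\qquad C(k)\subseteq C(u).$$

*A finite set $D\subseteq L$* witnesses *$K$ if $K\subseteq Sub(D)$ and $Con(D)$ is fiducial on every $k\in K$. We write $\mathcal L$ for the class of languages that have a bracketing kernel with a witness.*

Adding sentences to a witness gives a witness.

**Lemma 4** *Let $L$ be context-free with the FKP, and let $K$ be the union of the sets $K(N)$ over the nonterminals that occur in derivations of sentences. Then $K$ is a bracketing kernel. If each $k\in K$ has a finite fiducial set $F_k$, then $K$ has a witness of at most $\sum_{k\in K}\max\{1,|F_k|\}$ sentences. In particular, $\mathcal L$ contains every context-free language with the FKP and the FCP.*

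**Proof** Each $k\in K$ is derived from a nonterminal used in some sentence, so $K\subseteq Sub(L)$. Bracket a sentence by a derivation tree. At a node with label $N$ and factorisation $lur$, choose $k\in K(N)$ with $C(k)\subseteq C(u)$. Since $N\Rightarrow^* k$, we have $lkr\in L$.

For the witness, take for each $k$ the sentences $f\odot k$ with $f\in F_k\cap C(k)$. If there are none, take any sentence containing $k$. The contexts of the resulting sample include $F_k\cap C(k)$, which is fiducial on $k$. ∎

If $F$ is fiducial on $k$, the following inference is correct:

$$lkr\in L\quad\text{and}\quad (F\cap C(k))\odot u\subseteq L\qquad\Longrightarrow\qquad lur\in L. \tag{1}$$

Indeed, the second premise gives $C(k)\subseteq C(u)$, and the first gives $(l,r)\in C(k)$. Both the premises and the conclusion speak only about membership in $L$. Our representation uses inferences of this form and has no nonterminals.

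### 3.2 The Representation

Unrestricted use of (1) could involve infinitely many strings, so we confine it to a small set that depends on the input.

**Definition 5** *Let $B$ be a finite set of strings and let $w\in\Sigma^+$. A* stored piece *is an element of $Sub(B)\cup\Sigma$. A* piece *is a stored piece or a nonempty substring of $w$. A* patchwork *is a concatenation of at least one and at most nine pieces. We write $U_B(w)$ for the set of patchworks, and $U_B^0$ for the set of those that can be made from at most nine stored pieces.*

Note that $w\in U_B(w)$, and that $U_B^0$ does not depend on $w$.

**Definition 6** *A* patchwork grammar *is a triple $H=(B,A,\varphi)$. Here $B$ is a finite set of strings, $A\subseteq U_B^0$ is a set of* axioms*, and $\varphi$ is a monotone function from the subsets of $Sub(B)$ to $\{0,1\}$ with $\varphi(\emptyset)=0$.*

*For $k\in Sub(B)$, put $F(k)=\{f\in Con(B): f\odot k\in A\}$. The* support *of a string $x$ in a set $X$ of strings is*

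$$Y(x,X)=\{k\in Sub(B) : x=lur \text{ for some } l,u,r \text{ with } u\ne\lambda,\ lkr\in X,\ F(k)\odot u\subseteq X\}.$$

*The* chart *of $w$ is the least set $X$ with $A\subseteq X\subseteq U_B(w)$ that contains every $x\in U_B(w)$ with $\varphi(Y(x,X))=1$. The language $L(H)$ consists of the strings that belong to their own chart.*

The support lists the strings $k$ through which (1) would derive $x$, and $\varphi$ decides whether that is enough. The chart exists because $Y(x,X)$ is monotone in $X$. In this paper $\varphi$ is always a weighted majority of linear threshold functions, given by explicit rational weights.

**Lemma 7** *Whether $w\in L(H)$ can be decided in time polynomial in $|w|$ and the size of $H$, by a polynomial that does not depend on $H$.*

**Proof** There are at most $9(\|B\|^2+|\Sigma|+|w|^2)^9$ patchworks, each of length at most $9(\|B\|+|w|)$. Start from $A$ and add patchworks until none can be added. A support is computed by trying every $k$, every factorisation and every context in $F(k)$. ∎

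### 3.3 A Parsing Example

Consider the language

$$L_0=\{ycy^R : y\in\{a,b\}^*\}\ \cup\ e\{a,b\}^*.$$

Bracket a sentence $aPa$ of the first kind as $a(Pa)$, do the same for $b$, and bracket sentences of the second kind from the left. This shows that $K_0=\{a,b,c,e,ca,cb\}$ is a bracketing kernel. The following contexts are fiducial.

| String | $a$ | $b$ | $c$ | $e$ | $ca$ | $cb$ |
|---|---|---|---|---|---|---|
| Contexts | $(\lambda,ca)$ | $(\lambda,cb)$ | $(a,a)$ | $(\lambda,\lambda),(\lambda,a)$ | $(a,\lambda)$ | $(b,\lambda)$ |

Thus $W_0=\{aca,bcb,e,ea\}$ witnesses $K_0$.

Take $B=W_0$ and $A=L_0\cap U_B^0$. Then $F(c)=\{(\lambda,\lambda),(a,a),(b,b)\}$. The string $c$ is in the support of $yzcz^Ry^R$ as soon as the chart contains

$$ycy^R,\qquad zcz^R,\qquad azcz^Ra,\qquad bzcz^Rb.$$

Now add to $B$ a sentence $ey$, for some $y\in\{a,b\}^*$ of length at least 2, and extend $A$ accordingly. Every context in $F(y)$ begins with $e$ and accepts all strings over $\{a,b\}$. Through $y$, one can therefore infer $y'cy^R$ from $ycy^R$ for any $y'\in\{a,b\}^+$, which is wrong. The purpose of $\varphi$ is to withhold trust from such strings.

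## 4. Learning Algorithm

### 4.1 Building Patchwork Grammars from a Sample

For a finite $B\subseteq L$, let $H(B,\varphi)=(B,\ L\cap U_B^0,\ \varphi)$. Its axioms are found by membership queries. If $f\in Con(B)$ and $k\in Sub(B)$, then $f\odot k$ consists of at most three stored pieces. Hence in this grammar

$$F(k)=Con(B)\cap C(k).$$

This set is nonempty, since $k$ occurs in a sentence of $B$. We now describe the correct behaviour of $\varphi$ by local tests.

**Definition 8** *Fix $B\subseteq L$ and $w$. A stored piece has* cost *zero, and any other piece has cost equal to its length. The* rank *of $x\in U_B(w)$ is the least total cost of a factorisation of $x$ into at most nine pieces. Let $L_{<x}$ be the set of sentences in $U_B(w)$ whose rank is smaller than that of $x$.*

- *The* positive tests *of $w$ are the pairs $(Y(x,L_{<x}),1)$, for the sentences $x\in U_B(w)$ of positive rank.*
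- *The* negative test *of a string $x\notin L$ is the pair $(Y(x,L),0)$.*

*The function $\varphi$* passes *a test $(Y,b)$ if $\varphi(Y)=b$.*

**Lemma 9** *Let $H=H(B,\varphi)$.*

1. *If $\varphi$ passes the positive tests of $w$, then the chart of $w$ contains $L\cap U_B(w)$.*
2. *If $\varphi$ passes the negative tests of all $x\in U_B(w)\setminus L$, then the chart of $w$ is contained in $L$.*

**Proof** Let $X$ be the chart. For the first claim we use induction on the rank. Sentences of rank zero are axioms. If a sentence $x$ has positive rank, then $L_{<x}\subseteq X$ by induction. Thus $\varphi(Y(x,X))\ge\varphi(Y(x,L_{<x}))=1$, and $x\in X$.

For the second claim, let $X'=L\cap U_B(w)$. This set contains the axioms. If $x\in U_B(w)$ and $\varphi(Y(x,X'))=1$, then $\varphi(Y(x,L))=1$ by monotonicity, so $x\in L$. Hence $X'$ is closed in the sense of Definition 6, and $X\subseteq X'$. ∎

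### 4.2 The Splitting Lemma

Say that a pair $(Y,b)$ *agrees with* a set $K$ if $b=1$ exactly when $Y\cap K\neq\emptyset$. We show that, when $B$ is a witness, every test agrees with the kernel. The first step explains how the rank decreases.

**Lemma 10** *Let $\rho\ge1$. A string that has a factorisation into at most eight pieces of total cost at most $\rho$ is a patchwork of rank less than $\rho$.*

**Proof** If the cost is zero, there is nothing to prove. Otherwise some piece $p$ is not stored. It has at least two letters, because letters are stored. Split it into its first letter and the remainder, which is again a piece. There are now at most nine pieces, and the two new ones cost at most $|p|-1$ together. ∎

**Lemma 11** *Let $K$ be a bracketing kernel of $L$, and let $B$ witness $K$. Then every negative test, and every positive test of every string $w$, agrees with $K$.*

**Proof** *Negative tests.* Suppose that $k\in K\cap Y(x,L)$. Then $x=lur$ with $lkr\in L$ and $(Con(B)\cap C(k))\odot u\subseteq L$. Since $Con(B)$ is fiducial on $k$, inference (1) gives $x\in L$. So $Y(x,L)$ is disjoint from $K$ whenever $x\notin L$.

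*Positive tests.* Let $x\in U_B(w)$ be a sentence of rank $\rho\ge1$, and fix a factorisation of cost $\rho$. By Lemma 10 it has exactly nine pieces. Call the eight boundaries between consecutive pieces *seams*.

Take a bracketing of $x$ as in Definition 3. Choose a lowest node that has at least three seams strictly inside its span. One exists, since the root has eight, and it is not a leaf. Each of its two children has at most two seams strictly inside, and at most one more seam lies between the children. So if $x=lur$ is the factorisation at this node, then $u$ has $i$ seams strictly inside, where

$$3\le i\le5.$$

Choose $k\in K$ with $lkr\in L$ and $C(k)\subseteq C(u)$. We have $k\in Sub(B)$, and both $lkr$ and all strings in $F(k)\odot u$ are sentences. It remains to bound their ranks.

Cut the nine pieces at the two ends of $u$. A nonempty substring of a piece is a piece, and a nonempty substring of a stored piece is stored. The resulting pieces therefore still have total cost at most $\rho$.

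- The string $u$ consists of $i+1\le6$ of these pieces. Each side of a context $f\in F(k)$ is empty or is a stored piece. So $f\odot u$ has a factorisation into at most eight pieces, of cost at most $\rho$.
- At most $8-i\le5$ seams lie strictly inside $l$ or $r$, so $l$ and $r$ together consist of at most seven of these pieces. Since $k$ is stored, $lkr$ has a factorisation into at most eight pieces, of cost at most $\rho$.

By Lemma 10, all these sentences belong to $L_{<x}$. Hence $k\in Y(x,L_{<x})$. ∎

The strings $k$ outside the kernel may behave arbitrarily. They are simply irrelevant variables of the disjunction "$Y$ meets $K$".

### 4.3 Learning a Disjunction after a False Start

Before the data witness a kernel, the tests need not agree with any disjunction. We need a learner of disjunctions that recovers from such a period, however long it has lasted.

Suppose that each string $k$ that can occur in a test has a prior weight $\pi(k)>0$, and that these weights sum to at most 1. For a finite set $K$ of such strings, put

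$$s(K)=\sum_{k\in K}\Big\lceil\log\frac1{\pi(k)}\Big\rceil .$$

*Winnow* keeps weights $p(k)$, initially equal to $\pi(k)$. It predicts 1 on $Y$ if $\sum_{k\in Y}p(k)\ge1$. After a mistake on $(Y,1)$ it doubles the weights in $Y$. After a mistake on $(Y,0)$ it sets them to zero. The following bound is the argument of Littlestone (1988) with a nonuniform prior.

**Lemma 12** *Started from the prior, Winnow makes at most $2s(K)+1$ mistakes on pairs that agree with $K$.*

**Proof** No weight in $K$ is ever set to zero. Each mistake with label 1 doubles the weight of some $k\in K$, and that weight was less than 1. So there are at most $s(K)$ such mistakes. Each adds less than 1 to the total weight, which starts at no more than 1. Each mistake with label 0 removes at least 1 from the total, so there are at most $s(K)+1$ of those. ∎

Let *expert $j$* be a copy of Winnow that returns to the prior whenever it has made $2^j$ mistakes since its creation or its last return. The *committee* is a finite list of experts with votes $v_j$, and is initially empty. It defines $\varphi(Y)=1$ if the experts that predict 1 on $Y$ hold strictly more than half of the total vote. This function is monotone, and $\varphi(\emptyset)=0$.

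The committee is updated only with a pair on which $\varphi$ is wrong. Its $t$-th update consists of three steps.

1. Each expert that is wrong on the pair performs its own update, and its vote is multiplied by $3/5$. Every other vote is multiplied by $6/5$.
2. Expert $t$ is created, with vote zero.
3. For each $j\le t$, the amount $2^{-j}/10$ is added to $v_j$.

**Lemma 13** *Suppose that, from some update onwards, all pairs given to the committee agree with $K$. Then there are at most $29s(K)+38$ updates from that one onwards, whatever happened before.*

**Proof** At each update the wrong experts hold at least half of the total vote $V$. The new total is therefore at most $\frac9{10}V+\frac1{10}$, so $V\le1$ at all times.

Write $s=s(K)$, and let $j$ be least with $2^j>2s+1$. Then $2^j\le4s+2$ and $1\le j\le s+2$. During the updates in question, expert $j$ makes at most $2^j$ mistakes before returning to the prior. By Lemma 12, it then makes at most $2s+1$ mistakes and never returns again. In all, it makes at most $6s+3$ mistakes.

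After the first $j$ of these updates, expert $j$ exists and $v_j\ge2^{-j}/10$. If $M$ more updates follow, then

$$1\ \ge\ v_j\ \ge\ \frac{2^{-j}}{10}\Big(\frac65\Big)^{M}2^{-(6s+3)}.$$

Since $(6/5)^4>2$ and $10<2^4$, this gives $M\le4(j+6s+7)$. Hence $j+M\le 5j+24s+28\le29s+38$. ∎

### 4.4 The Learning Model and the Algorithm

A *stream* is an infinite sequence $w_1,w_2,\dots$ of nonempty strings. It is *complete* if it contains every sentence. A positive presentation, as used by Clark et al. (2010), is a complete stream that contains nothing else.

In round $t$ the learner reads $w_t$, asks membership queries and outputs $H_t$. The round is a *revision* if $H_t\ne H_{t-1}$, and an *error* if $H_{t-1}$ misclassifies $w_t$. We write $D_t$ for the set of sentences among $w_1,\dots,w_t$, and $n_t=\sum_{i\le t}|w_i|$. The learner has *polynomial update time* if round $t$ takes time bounded by one polynomial in $n_t$, for all targets. It *identifies $L$ in the limit* if, on every complete stream, its hypotheses are eventually constant and define $L$.

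Number the substrings of the sentences in the stream $1,2,\dots$ in order of first appearance, breaking ties by length and then alphabetically. Let $i(k)$ be the number of $k$. We use the prior

$$\pi(k)=\frac12\left((2|\Sigma|)^{-|k|}+\frac1{i(k)(i(k)+1)}\right).$$

Each of the two terms in the parentheses sums to at most 1 over all $k$. The value $\pi(k)$ is known by the time $k$ first occurs in a test. If $K\subseteq Sub(D_T)$, then $i(k)\le n_T^2$ for $k\in K$, and so

$$s(K)\ \le\ \sum_{k\in K}\min\big\{2+|k|\log(2|\Sigma|),\ \ 3+4\log n_T\big\}. \tag{2}$$

**Algorithm 1**

**Data:** a stream $w_1,w_2,\dots$ and a membership oracle for $L$.
**Result:** patchwork grammars $H_0,H_1,\dots$

Start with $D=B=\emptyset$ and the empty committee, and output $H_0=H(B,\varphi)$. In round $t$:

1. If $w_t\in L$, add $w_t$ to $D$.
2. Using the current $B$, form
   - the positive tests of $w_t$, if $w_t\in L$;
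   - the negative tests of all $x\notin L$ in $U_B(w_t)\cup\big(Con(D)\odot Sub(D)\big)$.
3. If $\varphi$ fails one of these tests, update the committee with one failed test and set $B\leftarrow D$.
4. Output $H_t=H(B,\varphi)$.

The hypothesis changes only when step 3 performs an update.

**Theorem 14** *Algorithm 1 has polynomial update time.*

**Proof** Since $B\subseteq D_t$, the sets $U_B(w_t)$ and $Con(D)\odot Sub(D)$ have size polynomial in $n_t$, and their members have length $O(n_t)$. Ranks are found by enumerating the sequences of at most nine pieces. Each support requires polynomially many queries, and so do the axioms.

There are at most $t\le n_t$ experts. An expert's weight for $k$ is either zero or a power of two times $\pi(k)$, and lies between $\pi(k)$ and 2 when it is not zero. The votes have $O(t)$ bits. All arithmetic therefore takes polynomial time. ∎

### 4.5 Identification in the Limit Result

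Two lemmas remain. The first bounds the number of updates, and the second shows that they stop only at a correct grammar.

**Lemma 15** *Every error causes an update. If $D_T$ witnesses a bracketing kernel $K$, then at most $29s(K)+39$ rounds $t\ge T$ contain an update.*

**Proof** If $H_{t-1}$ rejects a sentence $w_t$, then by Lemma 9 a positive test of $w_t$ fails. If it accepts a string $w_t\notin L$, then the negative test of some member of $U_B(w_t)$ fails. Both kinds of test are formed in step 2.

After the first update in a round $t\ge T$, the set $B$ contains $D_T$ and is a witness. By Lemma 11, all later tests agree with $K$. Lemma 13 allows at most $29s(K)+38$ further updates. ∎

Call $H(B,\varphi)$ *stable* if $\varphi$ passes the positive tests of every sentence and the negative test of every string outside $L$. By Lemma 9, a stable hypothesis defines $L$, and the algorithm never changes it.

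**Lemma 16** *If the current hypothesis $H(B,\varphi)$ is not stable, then at least one of the following holds.*

1. *There is a sentence $w\notin B$ that causes an update if it is read while this hypothesis is held.*
2. *There is a set of at most two sentences such that an update occurs in any round that begins with this hypothesis and has them in $D$ after step 1.*

**Proof** Suppose that a positive test of a sentence $w$ fails. Then $w\notin B$, since otherwise all patchworks would have rank zero and there would be no such test. This is the first case.

Otherwise $\varphi(Y(x,L))=1$ for some $x\notin L$. Since $\varphi(\emptyset)=0$, this support contains some $k$. So $x=lur$ with $lkr\in L$ and $F(k)\odot u\subseteq L$. The set $F(k)$ is nonempty; choose $f$ in it. Once $lkr$ and $f\odot u$ are in $D$, we have $x\in Con(D)\odot Sub(D)$, and its negative test is formed. This is the second case. ∎

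**Theorem 17** *Algorithm 1 identifies $\mathcal L$ in the limit with polynomial update time. In particular, it identifies every context-free language with the FKP and the FCP from positive data and membership queries.*

*Moreover, let $K$ be any bracketing kernel of the target, and consider any stream in which $D_T$ witnesses $K$. Then the number of rounds $t\ge T$ that are revisions or errors is at most*

$$29s(K)+39\ =\ O\big(\min\{\|K\|,\ |K|\log (n_T+1)\}\big).$$

**Proof** The update time is Theorem 14. The bound follows from Lemma 15 and (2). (The asymptotic form is for nonempty $L$, so that $K\neq\emptyset$. For $L=\emptyset$ there is no update at all.)

Let $L\in\mathcal L$ and let the stream be complete. Some $D_T$ is a witness, so there are finitely many updates. Let $H(B,\varphi)$ be the final hypothesis. The set $B$ contains every sentence read up to the last update, so each sentence outside $B$ is read while the final hypothesis is held. Every pair of sentences eventually lies in $D$. Thus neither case of Lemma 16 can hold. The final hypothesis is stable and defines $L$.

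The statement about the FKP and the FCP follows from Lemma 4. ∎

### 4.6 An Example

We show that the algorithm of Clark et al. (2010) has no bound of this kind, even for the single language $L_0$ of Section 3.3.

This language belongs to their class. The bracketing described there comes from a grammar with the FKP, after adding a start symbol with kernel $\{c,e\}$. For the FCP, there are three kinds of substrings of sentences.

- A string $x\in\{a,b\}^+$ has the fiducial context $(\lambda,cx^R)$, which accepts only $x$.
- A string beginning with $e$ has the same distribution as $e$.
- A string containing $c$ has the same distribution as a string $zc$ or $cz$ with $z\in\{a,b\}^*$. Any of its contexts with a nonempty left side determines that string, and so is fiducial.

Their algorithm keeps a set $K'$ of strings and a set $F'$ of contexts, which is part of its hypothesis. If some sentence of $D$ is rejected, it sets $K'=Sub(D)$ and $F'=Con(D)$. It also sets $F'=Con(D)$ if there are $u\in K'$ and $v\in Sub(D)$ such that $F'\cap C(u)\subseteq C(v)$ but some context in $Con(D)$ accepts $u$ and not $v$.

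Fix $d\ge2$. Begin a positive presentation with all sentences $ex$ for $x\in\{a,b\}^d$, then $c$, then the witness $W_0$. The sentence $c$ is rejected, because its letter is new, so from then on $\{a,b\}^d\subseteq K'$. Continue with the sentences $xcx^R$, for the $2^{d-2}$ strings $x\in\{a,b\}^d$ that begin with $a$ and end with $b$.

Consider the round in which $xcx^R$ arrives. A context taken from an earlier sentence $ycy^R$ could accept $x$ only if $x=y$ or $x=y^R$, and neither is possible. Every other earlier context that accepts $x$ begins with $e$, and so accepts $a^d$ too. The new context $(\lambda,cx^R)$ accepts $x$ and not $a^d$. Hence $F'$ grows in this round.

Their algorithm therefore makes at least $2^{d-2}$ revisions after $K_0$ has been witnessed. By Theorem 17, the number made by Algorithm 1 is bounded by a constant that does not depend on $d$.

## 5. Behavior of the Algorithm on Other Sources of Data

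Theorem 17 holds for every stream, so it gives bounds on the number of examples in several models. Throughout this section, $K$ is a bracketing kernel of a nonempty language $L\in\mathcal L$, and $K$ has a witness.

We begin with positive examples chosen by a helpful teacher.

**Corollary 18** *After any finite input that witnesses $K$, there is a continuation of $O(\|K\|)$ sentences after which Algorithm 1 holds a correct hypothesis and never changes it.*

**Proof** While the hypothesis is not stable, Lemma 16 supplies at most two sentences that force an update. By Lemma 15 this can happen only $O(\|K\|)$ times. ∎

An equivalence query submits a hypothesis and returns a misclassified string if there is one.

**Corollary 19** *Given a sample that witnesses $K$, the language $L$ can be learned exactly with membership queries and $O(\|K\|)$ equivalence queries on patchwork grammars. The total time is polynomial in $\|K\|$, the size of the sample and the length of the longest counterexample.*

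**Proof** Give Algorithm 1 the sample, followed by the counterexamples. Each counterexample is an error. Apply Theorems 14 and 17. ∎

Finally, suppose that the strings are drawn independently from a distribution $P$ on $\Sigma^+$. Fix a finite fiducial set $F_k\subseteq C(k)$ for each $k\in K$. Let $g$ be the total number of strings in $K$ and contexts in these sets. Suppose that each of them is exhibited by one draw with probability at least $\mu>0$. This means that the draw is a sentence $w$, with the string in $Sub(\{w\})$ or the context in $Con(\{w\})$.

**Corollary 20** *For $i$ chosen uniformly from $\{t+1,\dots,2t\}$, the expected probability under $P$ that $H_{i-1}$ misclassifies a string is at most*

$$O(\|K\|/t)+g\exp(-\mu t).$$

**Proof** The hypothesis $H_{i-1}$ is independent of $w_i$. So the quantity in question is the expected fraction of errors among rounds $t+1,\dots,2t$. With probability at least $1-g\exp(-\mu t)$, the set $D_t$ witnesses $K$. In that case there are $O(\|K\|)$ errors in these rounds. ∎

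Thus $O(\|K\|/\varepsilon+\mu^{-1}\log(g/\varepsilon))$ examples give expected error at most $\varepsilon$. No bound on the lengths of the strings is needed, and the wait for a rare witness is added to the cost of accuracy rather than multiplied by it.

## 6. Scope of the Result

### 6.1 Kernels Made of Sets

Following Yoshinaka (2011), we can let a set of strings stand for a phrase. Put $C(Z)=\bigcap_{k\in Z}C(k)$.

An *$h$-kernel* is a finite family $\mathcal K$ of nonempty sets $Z\subseteq Sub(L)$, each of size at most $h$, with the following property. Every sentence has a bracketing such that, at each node $lur$, some $Z\in\mathcal K$ satisfies $(l,r)\in C(Z)\subseteq C(u)$.

A finite $D\subseteq L$ *witnesses* $\mathcal K$ if three conditions hold for every $Z\in\mathcal K$:

- $Z\subseteq Sub(D)$;
- $Con(D)\cap C(Z)$ is nonempty;
- for $v\in\Sigma^+$, $Con(D)\cap C(Z)\subseteq C(v)$ implies $C(Z)\subseteq C(v)$.

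**Theorem 21** *For each fixed $h$, the languages that have an $h$-kernel with a witness are identifiable in the limit with polynomial update time. Once the data witness a nonempty $h$-kernel $\mathcal K$, there are $O(\sum_{Z\in\mathcal K}\|Z\|)$ further revisions and errors. The constant in this bound does not depend on $h$.*

**Proof** Let supports consist of nonempty sets $Z\subseteq Sub(B)$ with $|Z|\le h$ for which $F(Z)=\bigcap_{k\in Z}F(k)$ is nonempty. There are polynomially many such sets. Put $Z$ in $Y(x,X)$ if $x=lur$ for some $l,u,r$ with $u\ne\lambda$, $lZr\subseteq X$ and $F(Z)\odot u\subseteq X$. Use the prior $\pi(Z)=2^{-|Z|}\prod_{k\in Z}\pi(k)$. It sums to at most 1 and satisfies $\lceil\log(1/\pi(Z))\rceil=O(\|Z\|)$.

In Lemma 11, the argument for negative tests now uses the third condition on a witness. The count of pieces applies separately to each string $lkr$ with $k\in Z$, and to each string in $F(Z)\odot u$. In Lemma 16, take any $k\in Z$ and any $f\in F(Z)$. All other steps are unchanged. ∎

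For $h=2$ this class is strictly larger than that of Clark et al. (2010). Consider the nonempty palindromes over $\{a,b\}$, bracketed as in Section 3.3. They have the 2-kernel

$$\{a\},\quad\{b\},\quad\{a,b\},\quad\{aa,ba\},\quad\{ab,bb\}.$$

Indeed, $C(\{a,b\})$ consists of the contexts $(y,y^R)$, and $C(\{aa,ba\})$ of the contexts $(ya,y^R)$. The single contexts $(\lambda,\lambda)$ and $(a,\lambda)$, respectively, meet the third condition for these two sets. The contexts $(\lambda,\lambda)$, $(\lambda,a)$ and $(\lambda,ba)$ together accept only $a$. The remaining sets are symmetric.

On the other hand, suppose that $C(k)\subseteq C(u)$ with $|u|>|k|$. Then $uzk^R$ is a palindrome, and so equals $kzu^R$, both for $z=a$ and for $z=b$. The letter of $u$ in position $|k|+1$ would be both $a$ and $b$. Hence no finite set of strings can serve at the roots of all sentences. By Lemma 4, this language does not have the FKP.

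### 6.2 The Wait for a Witness Cannot Be Removed

It is natural to ask for an error bound that counts from the first round. We rule this out using the following theorem of Angluin and Kharitonov (1995).

> Assume that testing quadratic residuosity, inverting RSA or factoring Blum integers is intractable. Then context-free grammars over $\{0,1\}$ are not polynomially predictable with membership queries.

A predictor in their sense receives a bound $\gamma$ on the size of the grammar, a length bound $m$ and an accuracy $\varepsilon$. It may draw labelled examples from an unknown distribution on strings of length at most $m$, and may ask membership queries. It must then classify a fresh example, without further queries, with error probability at most $\varepsilon$. Its time must be polynomial in $\gamma$, $m$ and $1/\varepsilon$.

**Proposition 22** *Under any of these three assumptions, there is no learner with polynomial update time and polynomial-time evaluable hypotheses that has the following property. For some polynomial $q$, every finite language over a four-letter alphabet, every bracketing kernel $K$ of it, and every stream of strings of length at most $m$, the learner makes at most $q(\|K\|,m)$ errors in total.*

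Finite languages have both the FKP and the FCP, so this applies to the class of Clark et al. (2010).

**Proof** Suppose that such a learner exists, with $q$ nondecreasing. Let $M$ be the set of nonempty strings of length at most $m$ generated by the grammar to be predicted. Indexing nonterminals by length gives a grammar for $M$ in Chomsky normal form that has no recursion and has size polynomial in $\gamma$ and $m$. Let $V$ be its set of nonterminals.

Choose distinct random strings $y_N\in\{0,1\}^d$ for $N\in V$, with $d$ to be fixed later. Put $z_N=[\,y_N\,]$, where the two brackets are new letters. Let $L$ be the set of sentential forms of the grammar, with each $N$ written as $z_N$. Then $L$ is finite, and $L\cap\{0,1\}^+=M$.

Every occurrence of $z_N$ in a sentence of $L$ stands for an occurrence of $N$. Hence $C(z_N)\subseteq C(u)$ for every encoded form $u$ derived from $N$. Bracket each sentence by its derivation tree, and each $z_N$ from the left. This shows that the letters and the nonempty prefixes of the $z_N$, restricted to those occurring in $L$, form a bracketing kernel. Its total length is polynomial in $\gamma$, $m$ and $d$. So the learner makes at most $E$ errors on $L$, for a known bound $E\geq1$ that is polynomial in these quantities.

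Simulate the learner for $t=\lceil2E/\varepsilon\rceil$ rounds on random examples, answering its queries according to $M$. (The label of $\lambda$ is obtained by one query, and draws of $\lambda$ are idle rounds.) This simulation does not use the strings $y_N$. It agrees with the run on $L$ unless some query contains some $z_N$.

Let $Q$ be a polynomial bound on the total length of the queries. The probability of a disagreement is then at most $|V|Q2^{-d}$. Taking $d$ to be a sufficiently large constant times $\gamma+m+\lceil1/\varepsilon\rceil$ makes this at most $\varepsilon/2$. The expected number of errors in the simulation is therefore at most $E+t\varepsilon/2\le t\varepsilon$.

Stop just before a uniformly chosen round, and classify the fresh example with the current hypothesis. This is a polynomial-time predictor with error probability at most $\varepsilon$, contradicting the cited theorem. ∎

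## 7. Discussion and Conclusion

### 7.1 Grammatical Inference

Either the finite kernel property or a suitable finite context property is enough for identification in the limit. Our result gives a reason to keep both. Together they reduce membership of a sentence to membership of other sentences, in a way that survives cuts which do not follow the target grammar. This is why the error bound has no factor for the lengths of the examples and does not depend on the number of grammar rules.

The two main results also answer the question of Clark et al. (2010) about the number of examples. By Theorem 17 and Corollary 18, a witness followed by linearly many informative examples is enough. By Proposition 22, under cryptographic assumptions, counterexamples and queries without a witness are not.

There are three limitations. First, the algorithm is not practical as stated, since it may store on the order of $n^{18}$ axioms for data of size $n$. Second, its hypotheses are patchwork grammars, and we do not know whether the same bound can be reached with context-free hypotheses. Third, we do not cover all the languages learned by Yoshinaka (2011) or by Kanazawa and Yoshinaka (2023). Whether a bound independent of example length holds with kernels alone, or with contexts alone, is left open.

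### 7.2 Linguistics

The learner never commits to a constituent structure. It learns which strings can be trusted as stand-ins for phrases, and it judges a new sentence by comparison with simpler ones. Once those strings and their characteristic contexts have been heard, neither a larger corpus nor longer sentences can push its remaining errors beyond a bound set by the kernel. The model still assumes reliable grammaticality judgements, and weakening that assumption is the natural next step.
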